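# A Short Proof of the Minimax Strategies for Square Loss Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen, Malek and Bartlett found the value of every sub-game, and the optimal strategies of both players, for online prediction with squared Mahalanobis loss on the simplex and on the Euclidean ball. We give a short, self-contained proof of these results in full. On the simplex, one application of the bias-variance identity shows that the Learner's loss is the increment of a weighted sum of pairwise squared distances. On the ball, the corresponding step completes one square. The proof uses no minimax theorem, Lagrange multipliers or semidefinite programming.

## 1 Introduction

Few online learning problems can be solved exactly, so it is worth understanding why the known solutions work. This paper concerns the two games solved by Koolen, Malek and Bartlett [KMB14]. Fix a symmetric $K\times K$ matrix $W\succ0$. Write $\|x\|_W^2=x^\top W^{-1}x$, and write $\|x\|$ for the Euclidean norm. Play proceeds as in Figure 1.

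> The horizon $T$, the matrix $W$ and a convex set $\mathcal X\subseteq\mathbb R^K$ are known. In round $t=1,\dots,T$:
> - the Learner announces $a_t\in\mathcal X$;
> - the Adversary replies with $x_t\in\mathcal X$;
> - the Learner pays $\frac12\|a_t-x_t\|_W^2$.
>
> Figure 1: Protocol

The *regret* is the Learner's total loss minus that of the best constant prediction. Under optimal play it equals

$$
V=\inf_{a_1}\sup_{x_1}\cdots\inf_{a_T}\sup_{x_T}\left[\sum_{t=1}^T\tfrac12\|a_t-x_t\|_W^2-\inf_{a\in\mathcal X}\sum_{t=1}^T\tfrac12\|a-x_t\|_W^2\right].
$$

In the *Brier game*, $\mathcal X$ is the probability simplex. In the *ball game*, $\mathcal X=\{x:\|x\|\le1\}$.

We prove the main result of [KMB14] (Theorem 4.3), its counterpart for the ball (Theorem 5.2), and both regret bounds (Theorems 4.4 and 5.3). These theorems keep their original numbers and hypotheses. Our contribution is the proof.

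## 2 Outline

A history $h=(x_1,\dots,x_n)$ has statistics $s=\sum_{t\le n}x_t$ and $\sigma^2=\sum_{t\le n}\|x_t\|_W^2$. Its *value-to-go* is determined by

$$
V(h)=\begin{cases}-\inf_a\sum_{t=1}^T\frac12\|a-x_t\|_W^2&\text{if }n=T,\\[2pt]
\inf_a\sup_x\ \frac12\|a-x\|_W^2+V(h,x)&\text{if }n<T,\end{cases}\tag{1}
$$

and $V$ is the value-to-go of the empty history. For $n<T$, a prediction is *minimax* if it attains the infimum in (1). A distribution of $x$ is *maximin* if $\mathbb E\big[\frac12\|a-x\|_W^2+V(h,x)\big]\ge V(h)$ for every $a\in\mathcal X$.

We avoid solving the optimization problem in (1). It is enough to evaluate its objective at a single prediction, because the bias-variance identity then accounts for all the others. For a finitely supported random vector $Y$ with mean $m$ and an independent copy $Y'$, this identity reads

$$
\mathbb E\|Y-a\|_W^2=\|m-a\|_W^2+\operatorname{Var}Y,\qquad
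\operatorname{Var}Y:=\mathbb E\|Y-m\|_W^2=\tfrac12\mathbb E\|Y-Y'\|_W^2.\tag{2}
$$

The first equality holds for all $a\in\mathbb R^K$, by expanding around $m$. The last follows by putting $a=Y'$ and averaging.

Both games involve the coefficients

$$
\alpha_T=\tfrac1T,\qquad \alpha_n=\alpha_{n+1}+\alpha_{n+1}^2 .
$$

As in [TW00], backward induction gives $0<\alpha_n\le 1/n$ for $1\le n\le T$, since $\frac{n+2}{(n+1)^2}\le\frac1n$. Hence

$$
n\alpha_{n+1}<1\quad(0\le n<T),\qquad\qquad \sum_{n=1}^T\alpha_n\le1+\ln T.\tag{3}
$$

### 2.1 Related work

Takimoto and Warmuth [TW00] solved the ball game for $W=I$ and introduced the coefficients $\alpha_n$. A randomized Adversary based on shrinking the sample mean is analyzed in [AABR09].

For general $W$, [KMB14] solve each round as an optimization problem. On the simplex they apply a minimax theorem, solve a constrained quadratic program, match coefficients and check feasibility. On the ball they use Lagrangian duality for a nonconvex quadratic program, a minimax theorem, a characterization of the moments of distributions on the sphere [KNW13], and a semidefinite program.

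The closest later treatments are Malek's thesis [Mal17] and Bartlett's lectures [Bar17], which relate square loss games to the smallest ball enclosing the outcomes. The reading of the simplex strategy as shrinkage towards the center of that ball comes from there. As we recall them, they retain the round-by-round optimization. We have not rechecked their full texts, so our detailed comparison is with [KMB14].

Our tools are classical. The pairwise form of (2) goes back to Lagrange. Lemma 4.1 is the principle that a Bayes rule is minimax if its risk is maximal on the support of the prior (see [HL50]). Verifying a quadratic value function by completing a square is standard in linear-quadratic control. What we add are the identities (6) and (7), which replace the optimization steps above.

## 3 The Offline Problem

We begin with the terminal case of (1).

**Lemma 3.1.** *A history of length $T$ has $V(h)=\frac1{2T}\|s\|_W^2-\frac12\sigma^2$.*

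*Proof.* Let $Y=x_t$ for a uniformly random index $t$. By (2),
$$\sum_t\|a-x_t\|_W^2=T\|a-s/T\|_W^2+T\operatorname{Var}Y.$$
The minimum is $T\operatorname{Var}Y$, attained at $s/T\in\mathcal X$. Putting $a=0$ shows that it equals $\sigma^2-\|s\|_W^2/T$. $\square$

## 4 Simplex (Brier) Game

We need two short lemmas. The first certifies a proposed value function and serves for both games. The second identifies the constants of the Brier game.

**Lemma 4.1.** *Let $U$ be a real function of histories that agrees with $V$ at length $T$. Suppose that for each shorter history $h$ there is a finitely supported distribution $p$ on $\mathcal X$, with mean $m$, such that the slack*

$$
\delta(x):=U(h)-U(h,x)-\tfrac12\|m-x\|_W^2
$$

*is nonnegative on $\mathcal X$ and zero on the support of $p$. Then $U=V$. Moreover, after $h$ the unique minimax prediction is $m$, and $p$ is maximin.*

*Proof.* By convexity, $m\in\mathcal X$. Put $F(a,x)=\frac12\|a-x\|_W^2+U(h,x)$. Then $F(m,x)\le U(h)$, with equality on the support of $p$. So by (2), every $a$ satisfies

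$$
\sup_xF(a,x)\ \ge\ \mathbb E_{x\sim p}F(a,x)=U(h)+\tfrac12\|a-m\|_W^2 .
$$

Thus $\inf_a\sup_xF(a,x)=U(h)$, attained only at $m$, and $p$ guarantees this value. In particular $U$ obeys (1), so $U=V$. $\square$

Now let $\mathcal X$ be the simplex, with vertices $e_1,\dots,e_K$. Let $d=\operatorname{diag}(W^{-1})$, so that $d_k=\|e_k\|_W^2$, and define

$$
\kappa=\frac{1-\frac12\mathbf 1^\top Wd}{\mathbf 1^\top W\mathbf 1},\qquad
c=W\big(\tfrac12d+\kappa\mathbf 1\big),\qquad
\rho=\tfrac14d^\top Wd-\kappa^2\,\mathbf 1^\top W\mathbf 1 .
$$

**Lemma 4.2.** *We have $\mathbf 1^\top c=1$, and $\|c-e_k\|_W^2=\rho$ for every $k$.*

*Proof.* The choice of $\kappa$ gives $\mathbf 1^\top c=1$. Next,
$$\|c-e_k\|_W^2=\|c\|_W^2-(d_k+2\kappa)+d_k=\|c\|_W^2-2\kappa.$$
This equals $\rho$, because $\frac14d^\top Wd=\|c-\kappa W\mathbf 1\|_W^2=\|c\|_W^2-2\kappa+\kappa^2\mathbf 1^\top W\mathbf 1$. $\square$

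So $c$ is the circumcenter of the simplex and $\rho$ is its squared circumradius. The matrix $W$ is *aligned with the simplex* if, entrywise,

$$
c=\frac{W\mathbf 1}{\mathbf 1^\top W\mathbf 1}+\frac12\left(W-\frac{W\mathbf 1\mathbf 1^\top W}{\mathbf 1^\top W\mathbf 1}\right)d\ \ge\ 0.\tag{4}
$$

This is condition (4) of [KMB14]. It says that $c$ lies in the simplex.

### 4.1 Minimax Analysis of the Brier Game

**Theorem 4.3.** *Assume (4). After $n$ rounds of the Brier game, the value-to-go is*

$$
V(h)=\tfrac12\alpha_n\|s\|_W^2-\tfrac12\sigma^2+\tfrac12(1-n\alpha_n)\,d^\top s+\gamma_n,
$$

*where $\gamma_T=0$ and $\gamma_n=\gamma_{n+1}+\frac12(1-n\alpha_{n+1})^2\rho$. For $n<T$, the minimax prediction is*

$$
a^*=\alpha_{n+1}s+(1-n\alpha_{n+1})\,c,
$$

*and playing $e_k$ with probability $a^*_k$ is maximin.*

Substituting for $c$ and $\rho$ gives the formulas as printed in [KMB14].

*Proof.* Let $U$ be the claimed value. It is correct at $n=T$ by Lemma 3.1. Introduce the weighted sum of pairwise squared distances

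$$
P(s):=\tfrac12\sum_{j,k}s_js_k\|e_j-e_k\|_W^2=(\mathbf 1^\top s)\,d^\top s-\|s\|_W^2 .
$$

Since $\mathbf 1^\top s=n$,

$$
2U(h)=2\gamma_n-\alpha_nP(s)+(d^\top s-\sigma^2).\tag{5}
$$

Fix $n<T$ and write $\alpha=\alpha_{n+1}$ and $\beta=1-n\alpha$, which is positive by (3). Let $Y$ equal $e_j$ with probability $\alpha s_j$, and $c$ with the remaining probability $\beta$. Its mean is $a^*$, which therefore lies in the simplex. By (2) and Lemma 4.2,

$$
\begin{aligned}
\|a^*-e_k\|_W^2&=\mathbb E\|Y-e_k\|_W^2-\tfrac12\mathbb E\|Y-Y'\|_W^2\\
&=\big[\alpha\big(P(s+e_k)-P(s)\big)+\beta\rho\big]-\big[\alpha^2P(s)+\beta(1-\beta)\rho\big]\\
&=\alpha_{n+1}P(s+e_k)-\alpha_nP(s)+\beta^2\rho .
\end{aligned}\tag{6}
$$

Here $\beta^2\rho=2\gamma_n-2\gamma_{n+1}$, and playing a vertex leaves $d^\top s-\sigma^2$ unchanged. By (5), the last line is therefore $2U(h)-2U(h,e_k)$. So the slack $\delta$ for $m=a^*$ vanishes at every vertex.

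By the formula for $U$, the function $\delta(x)+\frac\alpha2\|x\|_W^2$ is affine in $x$, and we have just seen that it equals $\frac\alpha2d_k$ at $e_k$. Hence, on the simplex,

$$
\delta(x)=\tfrac\alpha2\big(d^\top x-\|x\|_W^2\big)=\tfrac\alpha2P(x)\ge0 .
$$

Apply Lemma 4.1 with the distribution on the vertices whose mean is $a^*$. $\square$

The minimax regret can now be read off from a single outcome sequence.

**Theorem 4.4.** *Assume (4). The Brier game has minimax regret*
$$V=\frac\rho2\sum_{n=1}^T\alpha_n\le\frac{1+\ln T}2\,\rho .$$

*Proof.* Summing the slacks shows that the strategy $a^*$ has regret exactly $V-\frac12\sum_t\alpha_tP(x_t)$ on every sequence. If each $x_t$ is $c$, the strategy always predicts $c$ and its regret is zero. By (2), $P(c)$ is the variance of a random vertex with mean $c$, which is $\rho$ by Lemma 4.2. This proves the equality, and (3) gives the bound. $\square$

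## 5 Norm Ball Game

Now let $\mathcal X$ be the Euclidean unit ball and let $W\succ0$ be arbitrary. Write $\nu=\lambda_{\max}(W^{-1})$. Starting from $A_T=\frac1TW^{-1}$, define for $n=T,\dots,1$

$$
\lambda_n=\lambda_{\max}(A_n),\qquad D_n=\lambda_nI-A_n,\qquad M_n=(W^{-1}+D_n)^{-1}A_n,\qquad A_{n-1}=A_n+A_nM_n .
$$

This is the recursion of [KMB14]. Each $A_n$ is symmetric and $D_n\succeq0$, so the inverses exist.

**Lemma 5.1.** *For $1\le n\le T$, we have $\lambda_n=\alpha_n\nu$, and $M_n$ is symmetric with $0\preceq M_n\preceq\alpha_nI$.*

*Proof.* Choose an orthonormal basis in which $W^{-1}$ is diagonal with first entry $\nu$. All the matrices above are then diagonal. We claim that $0\preceq A_n\preceq\alpha_nW^{-1}$, with the upper bound attained in the first entry. This holds for $n=T$.

If the claim holds for $n$, then $\lambda_n=\alpha_n\nu$ and the first entry of $D_n$ is zero. Hence $0\preceq M_n\preceq\alpha_nI$, and so
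$$0\preceq A_{n-1}=A_n(I+M_n)\preceq\alpha_n(1+\alpha_n)W^{-1}=\alpha_{n-1}W^{-1}.$$
Both upper bounds are attained in the first entry, which completes the induction. $\square$

### 5.1 Minimax Analysis of the Ball Game

**Theorem 5.2.** *After $n$ rounds of the ball game, the value-to-go is*

$$
V(h)=\tfrac12s^\top A_ns-\tfrac12\sigma^2+\gamma_n,
$$

*where now $\gamma_T=0$ and $\gamma_n=\gamma_{n+1}+\frac12\lambda_{n+1}$. For $n<T$, the minimax prediction is $a^*=M_{n+1}s$.*

*Let $v$ be a unit eigenvector of $A_{n+1}$ for $\lambda_{n+1}$, with sign chosen so that $v^\top a^*\ge0$. Put $a_\parallel=(v^\top a^*)v$ and $a_\perp=a^*-a_\parallel$. Then the following distribution is maximin:*

$$
\Pr\Big(x=a_\perp\pm\sqrt{1-\|a_\perp\|^2}\;v\Big)=\frac12\pm\frac{\|a_\parallel\|}{2\sqrt{1-\|a_\perp\|^2}} .
$$

The sign convention for $v$ is implicit in [KMB14].

*Proof.* Let $U$ be the claimed value, which is correct at $n=T$ by Lemma 3.1. Fix $n<T$, drop the index $n+1$ from $A$, $D$ and $\lambda$, and write $m=a^*$. Lemma 5.1 and (3) give $\|m\|\le n\alpha_{n+1}<1$.

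By definition, $A_ns=A(s+m)$, $\;As=(W^{-1}+D)m$ and $A=\lambda I-D$. So the slack satisfies

$$
\begin{aligned}
2\delta(x)&=\lambda+s^\top A(s+m)-(s+x)^\top A(s+x)+\|x\|_W^2-\|m-x\|_W^2\\
&=\lambda-x^\top Ax+(m-2x)^\top(As-W^{-1}m)\\
&=\lambda\big(1-\|x\|^2\big)+(x-m)^\top D(x-m).
\end{aligned}\tag{7}
$$

Both terms are nonnegative on the ball. Since $Dv=0$, both vanish at the two points where the line $m+\mathbb Rv$ meets the unit sphere. These are the two points in the statement. The stated probabilities are positive because $\|m\|<1$, and they give mean $a_\perp+\|a_\parallel\|v=m$. Apply Lemma 4.1. $\square$

**Theorem 5.3.** *The ball game has minimax regret*
$$V=\frac\nu2\sum_{n=1}^T\alpha_n\le\frac{1+\ln T}2\,\lambda_{\max}(W^{-1}).$$

*Proof.* We have $V=\gamma_0=\frac12\sum_{n=1}^T\lambda_n$. Use Lemma 5.1 and (3). $\square$

## 6 Conclusion

The authors of [KMB14] observed that their two games appeared to be solvable for different reasons. The proofs above give a common one: the Learner's prediction is an average of outcomes with zero slack. These outcomes are the vertices in the Brier game and the endpoints of a chord in the ball game.

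Identity (6) also explains the recurrence $\alpha_n=\alpha_{n+1}+\alpha_{n+1}^2$. The linear term comes from the distances between the new outcome and the past. The quadratic term comes from the distances within the past.
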